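# Posterior Sampling, Replica Clusters, and Ferromagnetic Priors at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Bayesian inference with a ferromagnetic Ising prior in a positive external field takes polynomial time when the data are generated by the model. The result holds on every graph of bounded weighted degree, at every fixed temperature, and for arbitrary independent observation channels at the sites. The algorithm is a Gibbs sampler that incorporates the observations one at a time. It samples the posterior to any accuracy in total variation, and thereby gives Bayes-optimal denoising and a multiplicative estimate of the evidence. For worst-case data, estimating the evidence is #BIS-hard. The proof shows that two independent posterior samples differ on clusters of logarithmic size. We establish this property for the prior through its edge representations, and then show that every posterior inherits it on average over the data.

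## 1 INTRODUCTION

A basic task in probabilistic inference is to recover binary labels on a graph from noisy observations, under a prior that favors agreement between neighbors. The standard prior is the ferromagnetic Ising model, which has been used for image restoration since [10]. The most probable labeling can be found by a minimum cut [12]. Minimizing the expected number of wrong labels, or quantifying uncertainty, requires posterior marginals or posterior samples instead.

The prior is tractable at every temperature if its external fields have a common sign [16, 20]. The observations destroy this property, because they add fields of both signs. Approximating the partition function is then as hard as approximately counting independent sets in bipartite graphs (#BIS) [11], even at bounded degree [2]. These reductions choose the fields adversarially. They leave open whether inference is hard when the data come from the model.

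The known algorithms need further assumptions. Arbitrary fields can be handled at high temperature [19, 4, 1]. Independent random fields can be handled on graphs of bounded degree if they are sufficiently strong [13], and on subsets of $\mathbb Z^d$ if correlations decay in expectation [6]. The fields of a posterior are dependent and may be weak. At low temperature on a general graph, we know of no earlier polynomial-time algorithm that covers all noise levels.

In this paper, we resolve the question for every prior of bounded weighted degree whose fields are bounded below by a positive constant. For fixed values of these two bounds, the posterior can be sampled in polynomial time. No relation is required between the temperature, the field, the noise, and the geometry of the graph. Priors in zero field are not covered, and the degree of our polynomial is large.

Several ingredients come from earlier work. The two-replica clusters are those of Chayes, Machta, and Redner [3]. Sampling through weak Poincaré inequalities and a sequence of warm starts was developed in [6, 15], and [6] also uses monotonicity to control averaged correlations under noisy observation. Galanis and Štefankovič [9] recently obtained low-temperature samplers from conditions on two independent samples of the target distribution. Our treatment of thin clusters is modeled on the work of Hermon and Hutchcroft on percolation [14]. The new steps are an exponential tail bound for the clusters of the prior at every temperature (Proposition 5), and its transfer to the posterior (Propositions 6 and 8).

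## 2 THE PRIOR AND THE POSTERIOR

Let $V=\{1,\dots,n\}$ be the set of sites. The couplings satisfy $J_{uv}=J_{vu}\ge0$, $J_{vv}=0$, and

$$\sum_{v}J_{uv}\le\lambda\quad\text{for all }u\in V,\tag{1}$$

where $\lambda\ge1$. The inverse temperature is absorbed in $J$, and the edges are the pairs with $J_{uv}>0$. For fields $b\in[-\infty,\infty]^V$, define

$$\pi_b(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v\Big)\prod_v(1+x_v\tanh b_v),\qquad x\in\{-1,+1\}^V.\tag{2}$$

For finite $b_v$ the last factor is proportional to $e^{b_vx_v}$. An infinite field fixes the spin.

The *prior* is $\mu=\pi_H$, where

$$0<h\le H_v<\infty\quad\text{for all }v\in V.\tag{3}$$

Throughout, a *constant* is a positive number that depends only on $\lambda$ and $h$.

Let $X\sim\mu$. Given $X$, the observations $Y_v$ are independent, with known densities $p_v(\cdot\mid X_v)$. These channels are arbitrary and may differ between sites. In particular, a site may be observed exactly or not at all. The posterior is

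$$\mu_y=\pi_{H+\ell(y)},\qquad \ell_v(y)=\frac12\log\frac{p_v(y_v\mid+1)}{p_v(y_v\mid-1)}.\tag{4}$$

A *Gibbs update* at $v$ resamples $x_v$ from its conditional law under $\pi_b$, for the current fields $b$.

**The sampler.** Start with $x_v=+1$ and $b_v=+\infty$ for all $v$, and carry out the following $2n$ stages.

1. For $v=1,\dots,n$, change $b_v$ to $H_v$.
2. For $v=1,\dots,n$, change $b_v$ to $H_v+\ell_v(y)$.

After each change, perform one Gibbs update at $v$, followed by $T$ Gibbs updates at independent uniformly chosen sites. Let $\hat\mu_y$ be the law of the final configuration.

Our main result is the following.

**Proposition 1.** *There is a constant $a$ such that, for every prior satisfying (1) and (3), all channels, and all $\varepsilon\in(0,1/2]$, the sampler with $T=\lceil(n/\varepsilon)^a\rceil$ satisfies*

$$\mathrm E_Y\,\|\hat\mu_Y-\mu_Y\|_{\mathrm{TV}}\le\varepsilon.$$

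The proof is completed in Section 6. It uses three classical facts.

- **Griffiths' inequalities** [8, Chapter 3]. If $b\ge0$, then the means and covariances of the spins are nonnegative, and each mean is nondecreasing in every coupling and every field.
- **Monotonicity in the fields** [7, 8]. If $b\le b'$, then $\pi_{b'}$ stochastically dominates $\pi_b$.
- **The Edwards–Sokal coupling** [5]. Sample a ferromagnet in zero field, and open each edge $uv$ with equal spins independently with probability $1-e^{-2J_{uv}}$. Given the open edges, the signs of their connected components are independent and uniform.

We write $M(x)=\sum_vx_v$, and $x^D$ for $x$ with the spins in $D$ reversed.

## 3 EDGE REPRESENTATIONS OF THE PRIOR

We first bound the susceptibility by passing to the dual model, whose configurations are edge sets. Bounds of this kind are classical. We include a proof, which uses the path exchange of [16].

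**Proposition 2.** *Under (3), $\sum_v\mathrm{Cov}_\mu(x_u,x_v)\le\chi:=\coth^2(2h)$ for all $u$.*

*Proof.* For an edge set $\eta$, let $\xi_v\in\{0,1\}$ be the parity of the degree of $v$ in $\eta$. The dual model gives $\eta$ the weight

$$\prod_{e\in\eta}\tanh J_e\prod_v(\tanh H_v)^{\xi_v}.$$

By the high-temperature expansion, the sum of these weights, multiplied by $2^n\prod_e\cosh J_e\prod_v\cosh H_v$, is the Ising partition function. Differentiating its logarithm gives

$$\mathrm E_\mu x_v=\tanh H_v+\alpha_v\,\mathrm E\,\xi_v,\qquad\alpha_v=2/\sinh(2H_v),$$

which is the local mapping between primal and dual marginals of [18, Proposition 4]. A second derivative gives

$$\mathrm{Cov}_\mu(x_u,x_v)=\alpha_u\alpha_v\,\mathrm{Cov}(\xi_u,\xi_v),\qquad u\ne v.\tag{5}$$

In particular, the dual covariances are nonnegative.

In each edge set, fix edge-disjoint paths that pair up its vertices of odd degree. Take independent dual configurations $\eta,\eta'$, and consider the paths in $\eta\triangle\eta'$. Exchanging $\eta$ and $\eta'$ along one path preserves $\eta\triangle\eta'$ and the product of the two weights. It negates $\xi-\xi'$ at the two ends of the path, and changes it nowhere else.

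Hence only the site paired with $u$ contributes to

$$2\sum_{v\ne u}\mathrm{Cov}(\xi_u,\xi_v)=\sum_{v\ne u}\mathrm E\big[(\xi_u-\xi_u')(\xi_v-\xi_v')\big]\le\mathrm P(\xi_u\ne\xi_u')\le\tfrac12.$$

By (5), the primal sum is at most $1+1/\sinh^2(2h)=\chi$. ∎

Next we show that a few adaptive queries cannot move the conditional mean of $M$ very far. Conditioning on a negative spin would violate (3). We avoid this by also revealing edge variables.

**Proposition 3.** *There are constants $\theta_0$ and $C_0\ge1$ with the following property. Let a procedure query spins of $X\sim\mu$ adaptively, using auxiliary randomness independent of $X$. Let $Q$ be the number of distinct sites queried. If an event $\mathcal A$ of positive probability is determined by the answers and the auxiliary randomness, then for $|\theta|\le\theta_0$,*

$$\theta\big(\mathrm E[M(X)\mid\mathcal A]-\mathrm EM(X)\big)\le C_0\theta^2\,\mathrm E[Q\mid\mathcal A]+\log\frac1{\mathrm P(\mathcal A)}.\tag{6}$$

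*Proof.* We answer each query with extra information, so as to maintain the following invariant. Given everything revealed, the unknown spins form an Ising model with the original couplings and with finite fields $b_w\ge h$. A query of a known spin reveals nothing.

Suppose that an unknown site $v$ is queried. Using fresh randomness, *occupy* each edge $e$ between unknown sites of equal spin with probability $1-e^{-2J_e}$. Also *mark* each unknown site $w$ of spin $+1$ with probability $1-e^{-2b_w}$. By Bayes' rule, these variables act as follows when they are inspected:

- an unoccupied edge removes its coupling;
- an occupied edge forces its two spins to agree;
- an unmarked site loses its field;
- a marked site has spin $+1$.

Start with $B=\{v\}$. Inspect the mark of the newest site of $B$, and stop if it is present. Otherwise, inspect new edges from $B$ to other unknown sites, one at a time, until an occupied edge is found. Add its endpoint to $B$ and repeat. If no such edge is found, stop. Finally, reveal the common spin of $B$.

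If a mark was found, this spin is $+1$, and the uninspected edges leaving $B$ become positive fields. Otherwise all couplings between $B$ and the other unknown sites have been removed. In both cases the new field at a remaining site $w$ lies in $[b_w,\,b_w+J(w,B)]$, where $J(w,B)=\sum_{z\in B}J_{wz}$. The invariant is preserved.

Whenever a mark is inspected, the conditional model is a ferromagnet with nonnegative fields. The site is therefore positive with probability at least $1/2$, and marked with probability at least $q=(1-e^{-2h})/2$. Thus, conditionally on the earlier queries,

$$\mathrm P(|B|>k)\le(1-q)^k.\tag{7}$$

Let $\Delta$ be the change in the conditional mean of $M$ during this query. For $t\in[0,1]$, let $m_w(t)$ be the mean of $x_w$ in the model on the remaining sites with fields $b+tJ(\cdot,B)$. By Griffiths' inequalities, both the old and the new conditional mean of $x_w$ lie in $[m_w(0),m_w(1)]$. By Proposition 2 and (1), we have $\sum_wm_w'(t)\le\chi\lambda|B|$. Therefore

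$$|\Delta|\le(2+\chi\lambda)|B|.$$

Since $\Delta$ has conditional mean zero, (7) gives constants $\theta_0$ and $C_0\ge1$ such that, conditionally on the past and for $|\theta|\le\theta_0$,

$$\mathrm Ee^{\theta\Delta}\le1+\tfrac12\theta^2\,\mathrm E\big[\Delta^2e^{\theta_0|\Delta|}\big]\le e^{C_0\theta^2}.$$

Let $\mathcal F$ be generated by the auxiliary randomness and everything revealed by the end. By optional stopping,

$$\mathrm E\exp\big(\theta(\mathrm E[M\mid\mathcal F]-\mathrm EM)-C_0\theta^2Q\big)\le1.$$

Restricting the expectation to $\mathcal A\in\mathcal F$ and applying Jensen's inequality yields (6). ∎

## 4 THE TWO-REPLICA MODEL

Let $\sigma,\sigma'$ be independent samples of $\pi_b$, and put $\tau=(\sigma-\sigma')/2$. Give each edge $e$ an independent *coin*, which shows heads with probability $1-e^{-4J_e}\le4J_e$. Call $uv$ *open* if its coin shows heads and $\tau_u=\tau_v\ne0$.

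The *clusters* of $(\sigma,\sigma')$ are the components of the open graph on $\{v:\tau_v\ne0\}$. Each cluster $C$ has a sign $\tau_C$.

A set $S$ is *coin-connected* if the heads with both ends in $S$ connect it. There are at most $4^{k-1}$ rooted plane trees on $k$ vertices. Summing over their embeddings rooted at $u$, and using (1), gives

$$\sum_{S\ni u,\ |S|=k}\mathrm P(S\text{ is coin-connected})\le(16\lambda)^{k-1}.\tag{8}$$

The first assertion below is the cluster symmetry of [3].

**Proposition 4.** *For arbitrary fields $b$, given $\sigma+\sigma'$ and the open edges, the signs of the clusters are independent and uniform. Consequently, for every function $f$,*

$$\mathrm{Cov}_{\pi_b}(M,f)=2\,\mathrm E\sum_{C:\,\tau_C=+1}|C|\big(f(\sigma)-f(\sigma^C)\big)=-2\,\mathrm E\sum_{C:\,\tau_C=-1}|C|\big(f(\sigma)-f(\sigma^C)\big).\tag{9}$$

*Proof.* Put $s=(\sigma+\sigma')/2$. The field factors in $\pi_b(\sigma)\pi_b(\sigma')$ depend only on $s$, and

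$$\sigma_u\sigma_v+\sigma_u'\sigma_v'=2s_us_v+2\tau_u\tau_v.$$

Given $s$, the vector $\tau$ is thus a zero-field ferromagnet on $\{v:s_v=0\}$ with couplings $2J$. The first assertion is its Edwards–Sokal coupling.

For the second, write

$$\mathrm{Cov}(M,f)=\mathrm E\big[(M(\sigma)-M(\sigma'))f(\sigma)\big]=2\,\mathrm E\sum_C\tau_C|C|f(\sigma),$$

and use the symmetry that reverses the sign of $C$. ∎

For $S\subseteq V$, let $\mathrm m(S)$ be the total size of the clusters that meet $S$.

**Proposition 5.** *There is a constant $c_0$ such that, for two independent samples of the prior, every nonempty $S\subseteq V$, and every $L\ge|S|$,*

$$\mathrm P(\mathrm m(S)\ge L)\le2^{|S|}e^{-c_0L}.\tag{10}$$

*Proof.* We may assume that $L$ is an integer. Let $\mathcal A$ be the event that $\mathrm m(S)\ge L$ and that all clusters meeting $S$ are positive. By Proposition 4, $\mathrm P(\mathrm m(S)\ge L)\le2^{|S|}\mathrm P(\mathcal A)$.

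Suppose that $\mathrm P(\mathcal A)>0$, and put $I=\log(1/\mathrm P(\mathcal A))$. Given $\mathcal A$, the clusters that miss $S$ still have uniform signs, so

$$\mathrm E[M(\sigma)-M(\sigma')\mid\mathcal A]\ge2L.\tag{11}$$

The following search decides $\mathcal A$. Query both replicas on $S$, and reject if some $\tau_v=-1$. Put the sites with $\tau_v=+1$ in a queue. To process a site from the queue, inspect its uninspected coins, query the other endpoint of each head, and enqueue the new sites with $\tau=+1$. Accept when $L$ sites with $\tau=+1$ have been found, and reject if the queue empties first.

At most $L$ sites are processed. Given the past, the number $Z$ of heads found at one site satisfies $\mathrm Ee^Z\le e^{4\lambda(e-1)}\le e^{7\lambda}$. Hence the number $Q$ of queried sites satisfies $\mathrm Ee^Q\le e^{|S|+7\lambda L}\le e^{8\lambda L}$. By Jensen's inequality, $\mathrm E[Q\mid\mathcal A]\le8\lambda L+I$.

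Apply (6) to $\sigma$ with parameter $\theta>0$, treating $\sigma'$ and the coins as auxiliary. Apply it likewise to $\sigma'$ with parameter $-\theta$. Adding the two inequalities and using (11), we obtain

$$\theta L\le C_0\theta^2(8\lambda L+I)+I.$$

For $\theta=\min\{\theta_0,1/(16C_0\lambda)\}$, this gives $I\ge\theta L/4$. ∎

## 5 CLUSTERS IN THE PRIOR AND IN THE POSTERIOR

Let $X\sim\mu$, let $Y$ be its observation, and draw $X'\sim\mu_Y$. Given $Y$, the configurations $X$ and $X'$ are independent samples of the posterior. We call their clusters the *posterior clusters*.

Fix a site $u$. Let $C$ be the posterior cluster of $u$ if $X_u=+1$ and $X_u'=-1$, and let $C$ be empty otherwise. Put $N=|C|$. For $D\subseteq V$, let $N_D$ be the size of the open component of $u$ in $C\setminus D$, with $N_D=0$ if $u\notin C\setminus D$.

Draw $X''\sim\mu$ independently of everything else. Using fresh coins, form the family $\mathcal D_1$ of clusters of $(X,X'')$, and the family $\mathcal D_2$ of clusters of $(X',X'')$. Each family satisfies (10), and each is independent of the coins that define $C$.

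The next inequality says that $C$ can be large only if deleting prior clusters does it substantial damage.

**Proposition 6.** *For every $\gamma>0$,*

$$\mathrm E\big[N(e^{\gamma N}-1)\big]\le\mathrm E\big[e^{\gamma N}(R_1+R_2)\big],\tag{12}$$

*where*

$$R_j=\sum_{D\in\mathcal D_j}|D|\min\{1,\gamma(N-N_D)\}.$$

*Proof.* Let $W(x,x')$ be the mean of $e^{\gamma N}$ over the coins when $(X,X')=(x,x')$. It is nondecreasing in $x$ and nonincreasing in $x'$.

Apply the sign symmetry of Proposition 4 conditionally on $Y$. Clusters that do not contain $u$ contribute zero, and we get

$$\mathrm E\big[(M(X)-M(X'))\,W(X,X')\big]=2\,\mathrm E\big[N(e^{\gamma N}-1)\big].\tag{13}$$

Let $K(x,\cdot)$ be the law of $X'$ given $X=x$. The law of the log-likelihood ratio $\ell_v(Y)$ under $X_v=+1$ dominates its law under $X_v=-1$. By (4) and monotonicity in the fields, $K(x,\cdot)$ is therefore stochastically nondecreasing in $x$.

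Since $(X,X')$ is exchangeable, the left side of (13) equals $\mathrm{Cov}_\mu(M,G_1)-\mathrm{Cov}_\mu(M,G_2)$, where

$$G_1(x)=\sum_{x'}K(x,x')W(x,x'),\qquad G_2(x')=\sum_xK(x',x)W(x,x').$$

Suppose that $x=+1$ on $D$. Then $K(x^D,\cdot)$ is dominated by $K(x,\cdot)$. Since $W(x^D,\cdot)$ is nonincreasing,

$$G_1(x)-G_1(x^D)\le\sum_{x'}K(x,x')\big(W(x,x')-W(x^D,x')\big).$$

Reversing $x$ on $D$ deletes $D$ from the set $\{v:x_v=+1,\ x_v'=-1\}$. The first identity in (9), applied to the replicas $(X,X'')$ of the prior, thus gives

$$\mathrm{Cov}_\mu(M,G_1)\le2\,\mathrm E\sum_{D\in\mathcal D_1}|D|\big(e^{\gamma N}-e^{\gamma N_D}\big).\tag{14}$$

Here we have also included the negative clusters, whose terms are nonnegative.

Similarly, suppose that $x'=-1$ on $D$. Then $K((x')^D,\cdot)$ dominates $K(x',\cdot)$. Since $W(\cdot,(x')^D)$ is nondecreasing,

$$G_2(x')-G_2((x')^D)\le\sum_xK(x',x)\big(W(x,x')-W(x,(x')^D)\big).$$

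This reversal also deletes $D$ from the same set. The second identity in (9) therefore bounds $-\mathrm{Cov}_\mu(M,G_2)$ by the right side of (14), with $\mathcal D_2$ in place of $\mathcal D_1$.

Finally, $e^{\gamma N}-e^{\gamma N_D}\le e^{\gamma N}\min\{1,\gamma(N-N_D)\}$. ∎

To bound the damage, we show that few sites of a large cluster can disconnect much of it. Take the breadth-first tree of $C$ rooted at $u$, in which the parent of a site is its smallest open neighbor in the preceding level. Call a site *$d$-heavy* if it has more than $d$ descendants, counting itself.

**Proposition 7.** *For every $\delta\in(0,1)$ there are an integer $d$ and $\kappa>0$, depending only on $\delta$ and $\lambda$, such that for all $L\ge1$,*

$$\mathrm P(N=L\text{ and more than }\delta L\text{ sites are }d\text{-heavy})\le e^{-\kappa L}.\tag{15}$$

*Proof.* Condition on $(X,X')$, so that the edges are open independently. Set

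$$k=\lceil2/\delta\rceil,\qquad\rho=e^{-8\lambda k},\qquad g=1+\rho/2.$$

Choose an integer $r$ with $2^{1/r}\le g^{\delta/8}$, and put $d=kr$.

Let $\Gamma(v,i)$ be the set of descendants of $v$ exactly $i$ levels below it. Since $\sum_v\sum_{i=0}^{r-1}|\Gamma(v,i)|\le rN$, at most $\delta N/2$ sites satisfy $\sum_{i=0}^{r-1}|\Gamma(v,i)|>d$. Call the other $d$-heavy sites *thin*, and let $U$ be their number. If $v$ is thin, then $\Gamma(v,r)$ is nonempty, and $|\Gamma(v,i)|\le2k$ for at least $r/2$ values of $i<r$.

A *trial* is a pair $(v,i)$ with $0\le i<r$ and $1\le|\Gamma(v,i)|\le2k$. Explore the cluster level by level. A trial *fails* if no edge is open from $\Gamma(v,i)$ to a site that is still unvisited when the level of $\Gamma(v,i)$ has been completed. Otherwise it *succeeds*. By (1), the conditional probability of failure is at least $\rho$.

Each $v$ has at most one failed trial, because a failure leaves it no later descendants. A thin site has at least $r/2$ successful trials.

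Fix a residue $j$ modulo $r$, and consider the trials for which the depth of $v$ is congruent to $j$. At a given level, these trials involve disjoint sets of uninspected edges. Let $s_j$ and $f_j$ be their total numbers of successes and failures. Because $g(1-\rho)+\rho/2\le1$, successive conditioning gives

$$\mathrm E\big[g^{s_j}2^{-f_j}\big]\le1.$$

We have $\sum_js_j\ge rU/2$ and $\sum_jf_j\le N$. The arithmetic–geometric mean inequality over $j$ yields $\mathrm E[g^{U/2}2^{-N/r}]\le1$. The event in (15) requires $U>\delta L/2$, so its probability is at most

$$g^{-\delta L/4}\,2^{L/r}\le g^{-\delta L/8}.\qquad∎$$

**Proposition 8.** *There are constants $\gamma$ and $C_1\ge1$ such that, for all channels and all $L\ge0$,*

$$\mathrm P(\text{some posterior cluster has more than }L\text{ sites})\le C_1n^2e^{-\gamma L}.\tag{16}$$

*Proof.* Set

$$A=\max\Big\{1,\frac{2+\log(32\lambda)}{c_0}\Big\},\qquad\delta=\frac1{16A}.$$

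Take $d$ and $\kappa$ from Proposition 7, and set

$$w=\Big\lceil\frac{dA}\delta\Big\rceil,\qquad\gamma=\min\Big\{\frac1{8wdA},\ \frac\delta2,\ \frac\kappa2\Big\}.$$

Let $\mathrm m_j(S)$ be the total size of the members of $\mathcal D_j$ that meet $S$. In this proof, coin-connectivity refers to the coins that define $C$. Consider the property

$$\mathrm m_j(S)\le A\max\{|S|,\delta L\}\quad\text{for }j=1,2\text{ and every coin-connected }S\ni u.\tag{17}$$

These coins are independent of $\mathcal D_j$. By (8) and (10), property (17) fails with probability at most

$$2\sum_{k\ge1}(32\lambda)^ke^{-c_0A\max\{k,\delta L\}}\le2\sum_{k\ge1}e^{-k-\delta L}\le2e^{-\delta L}.\tag{18}$$

Call an outcome *good* if $N>d$, at most $\delta N$ sites are $d$-heavy, and (17) holds with $L=N$. We claim that $R_j\le N/4$ for a good outcome.

Let $F$ be the set of $d$-heavy sites. It is a subtree containing $u$. Every other site of $C$ has at most $d$ descendants, and can be joined to $F$ by adding at most $d$ sites of the tree. Members of $\mathcal D_j$ that miss $C$ contribute nothing to $R_j$. By (17), those that meet $C$ have total size at most $AN$. We divide the latter into two classes.

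The first class consists of those that meet $F$ or have more than $w$ sites. At most $AN/w$ of them have more than $w$ sites. For each of these, join one of its sites in $C$ to $F$ along the tree. This produces a coin-connected set $S\supseteq F$ that meets every member of the first class, with

$$|S|\le\delta N+dAN/w\le2\delta N.$$

By (17), the first class contributes at most $2A\delta N=N/8$ to $R_j$.

A member $D$ of the second class misses $F$ and has at most $w$ sites. Deleting it removes at most $wd$ sites from the component of $u$, so $N-N_D\le wd$. This class contributes at most $\gamma wdAN\le N/8$. The claim follows.

For every outcome we have $R_j\le n$, since clusters are disjoint. Combining (12), (15), and (18), we find

$$\mathrm E[Ne^{\gamma N}]-n\le\frac12\mathrm E[Ne^{\gamma N}]+2n\Big(e^{\gamma d}+\sum_{L\ge1}e^{\gamma L}\big(e^{-\kappa L}+2e^{-\delta L}\big)\Big).$$

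The series converges. Hence $\mathrm E[Ne^{\gamma N}]$ is at most a constant times $n$.

By sign symmetry, the probability that $u$ lies in a posterior cluster of more than $L$ sites is $2\mathrm P(N>L)$. Markov's inequality and a union bound over $u$ give (16). ∎

**Remark 1.** This section uses the positivity of the fields only through (10). Thus every ferromagnetic prior that satisfies (1) and (10) has posteriors that satisfy (16), with constants depending only on $\lambda$ and $c_0$.

## 6 ANALYSIS OF THE SAMPLER

Fix arbitrary fields $b$, and write $\pi=\pi_b$. Let $P$ be the kernel of a Gibbs update at a uniformly chosen site. Its Dirichlet form is

$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\frac1{2n}\sum_v\mathcal E_v(f),$$

where

$$\mathcal E_v(f)=\sum_x\pi(x)\,\pi(-x_v\mid x_{V\setminus v})\big(f(x)-f(x^{\{v\}})\big)^2.$$

Let $\omega_L(b)$ be the probability that two independent samples of $\pi$ have a cluster of more than $L$ sites. Small clusters give a weak Poincaré inequality.

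**Proposition 9.** *For every integer $L\ge1$ and every $f$ with values in $[0,1]$,*

$$\mathrm{Var}_\pi f\le n^2e^{12\lambda L}\,\mathcal E(f)+\tfrac12\omega_L(b).\tag{19}$$

*Proof.* We have $\mathrm{Var}_\pi f=\frac12\mathrm E(f(\sigma)-f(\sigma'))^2$. Outcomes with a cluster of more than $L$ sites contribute at most $\omega_L(b)/2$.

For the other outcomes, pass from $\sigma$ to $\sigma'$ by reversing the clusters in the order of their smallest sites. By Proposition 4, every intermediate sign pattern is uniform. The Cauchy–Schwarz inequality bounds the contribution of these outcomes by

$$\frac n2\,\mathrm E\sum_{\text{clusters }S:\ |S|\le L}\big(f(\sigma)-f(\sigma^S)\big)^2.$$

A set $S$ can be a cluster only if the replicas disagree on it and it is coin-connected. Write $t(S)$ for the probability of the latter event, which is independent of the spins. The last expression is at most

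$$\frac n2\sum_{1\le|S|\le L}t(S)\sum_{x,x':\ x'_S=-x_S}\pi(x)\pi(x')\big(f(x)-f(x^S)\big)^2.\tag{20}$$

Reverse the sites of $S$ in increasing order, in both $x$ and $x'$. Let $(z,z')$ be the pair just before $v\in S$ is reversed. For fixed $S$ and $v$, the map $(x,x')\mapsto(z,z')$ is injective, and $z+z'=x+x'$. The product of the field factors is therefore unchanged, and (1) gives

$$\pi(x)\pi(x')\le e^{4\lambda L}\pi(z)\pi(z').$$

Also by (1), the conditional probability of a given spin value varies by a factor of at most $e^{4\lambda}$ as the other spins vary. Hence

$$\sum_{z':\ z'_v=-z_v}\pi(z')\le e^{4\lambda}\,\pi(-z_v\mid z_{V\setminus v}).$$

A second application of Cauchy–Schwarz bounds the inner sum in (20) by

$$Le^{4\lambda(L+1)}\sum_{v\in S}\mathcal E_v(f).$$

By (8), $\sum_{S\ni v,\,|S|\le L}t(S)\le(16\lambda)^L$. Thus (20) is at most

$$n^2Le^{4\lambda(L+1)}(16\lambda)^L\,\mathcal E(f)\le n^2e^{12\lambda L}\,\mathcal E(f),$$

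where we used $\lambda,L\ge1$. ∎

*Proof of Proposition 1.* Let $\pi^{(i)}=\pi_{b^{(i)}}$ be the target of stage $i$. Thus $\pi^{(0)}$ is concentrated on the all-plus configuration, $\pi^{(n)}=\mu$, and $\pi^{(2n)}=\mu_Y$.

For $1\le i\le n$, the unfixed spins of $\pi^{(i)}$ form a prior on $i$ sites that satisfies (1) and (3). It is its own posterior under uninformative channels. For $i>n$, the target is the posterior given $Y_1,\dots,Y_{i-n}$. In both cases Proposition 8 gives

$$\mathrm E_Y\,\omega_L(b^{(i)})\le C_1n^2e^{-\gamma L}.\tag{21}$$

Suppose that stage $i$ starts from the exact law $\pi^{(i-1)}$ and changes the field at $v$. Let $\nu$ be the law after the first update at $v$. With $s=\sum_uJ_{uv}x_u$, we have, on the support of $\pi^{(i)}$,

$$\frac{\nu(x)}{\pi^{(i)}(x)}\propto\frac{\cosh s+\tanh(b^{(i-1)}_v)\sinh s}{\cosh s+\tanh(b^{(i)}_v)\sinh s},$$

and $\nu$ vanishes outside that support. The numerator and the denominator lie in $[e^{-\lambda},e^\lambda]$. Therefore $f=e^{-4\lambda}\nu/\pi^{(i)}$ takes values in $[0,1]$.

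The kernel $P$ is an average of orthogonal projections, so its spectrum lies in $[0,1]$. Consequently

$$\mathcal E(P^Tf)\le\max_{0\le t\le1}(1-t)t^{2T}\le\frac1{2T}.$$

Reversibility, Cauchy–Schwarz, and (19) give

$$\|\nu P^T-\pi^{(i)}\|_{\mathrm{TV}}\le\frac{e^{4\lambda}}2\Big(\frac{n^2e^{12\lambda L}}{2T}+\frac{\omega_L(b^{(i)})}2\Big)^{1/2}.\tag{22}$$

Put $\varepsilon_1=e^{-4\lambda}\varepsilon/n$, and choose

$$L=\big\lceil\gamma^{-1}\log(C_1n^2/\varepsilon_1^2)\big\rceil,\qquad T\ge n^2e^{12\lambda L}/\varepsilon_1^2.$$

Since $n/\varepsilon\ge2$, the condition on $T$ is met by $\lceil(n/\varepsilon)^a\rceil$ for a constant $a$. By (21) and Jensen's inequality, the mean of (22) over $Y$ is at most $\varepsilon/(2n)$.

Markov kernels do not increase total variation distance. The error of the actual run is therefore at most the sum of these $2n$ errors. The same bound holds at the end of every intermediate stage. ∎

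## 7 MARGINAL DENSITIES AND THE EVIDENCE

Write $m_v(y)=\mathrm E[X_v\mid Y=y]$. The *evidence* is

$$p(y)=\sum_x\mu(x)\prod_vp_v(y_v\mid x_v).$$

Below we count Gibbs updates and arithmetic operations at unit cost. Probabilities refer to both the data and the algorithm.

**Proposition 10.** *Under (1) and (3), the following can be computed in time polynomial in $n/\varepsilon$:*

1. *estimates $\hat m_v$ with $\mathrm E\sum_v|\hat m_v-m_v(Y)|\le\varepsilon$;*
2. *a labeling whose expected number of wrong labels exceeds the Bayes optimum by at most $\varepsilon$;*
3. *an estimate $\hat p$ with $\mathrm P(|\hat p/p(Y)-1|>\varepsilon)\le\varepsilon$.*

*Proof.* Average $\lceil4n^2/\varepsilon^2\rceil$ independent runs of the sampler with accuracy $\varepsilon/(4n)$. At each site, the expected absolute bias and the expected sampling error are each at most $\varepsilon/(2n)$. This proves the first assertion.

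The Bayes rule is $\operatorname{sign}m_v(Y)$. Using $\operatorname{sign}\hat m_v$ instead increases the conditional error probability at $v$ by at most $|\hat m_v-m_v(Y)|$. This proves the second assertion.

For the third, the chain rule gives

$$p(y)=\prod_{v=1}^n\mathrm E_{\pi^{(n+v-1)}}\,g_v,\qquad g_v(x)=\sum_{s=\pm1}\mu(x_v=s\mid x_{V\setminus v})\,p_v(y_v\mid s).$$

Each $g_v$ is positive and varies by a factor of at most $e^{4\lambda}$. By Hoeffding's inequality, $r=O(n^2\varepsilon^{-2}\log(n/\varepsilon))$ exact samples per factor estimate all the factors to relative error $\varepsilon/(2n)$, with probability at least $1-\varepsilon/2$.

Replace these $nr$ samples by independent runs with accuracy $\varepsilon/(2nr)$, stopped at the appropriate stages. This adds at most $\varepsilon/2$ to the failure probability. ∎

**Remark 2.** The third assertion cannot hold for every $y$ unless #BIS has a fully polynomial randomized approximation scheme. The hard instances of [2] include antiferromagnets in a uniform field $B>0$ on bipartite graphs of bounded degree. Reversing one side gives a ferromagnet with fields $\pm B$. This is a posterior (4), for the prior with $H_v=B/2$ and a binary channel with $\ell_v\in\{B/2,-3B/2\}$. Up to a known factor, its partition function is the evidence times the partition function of the prior, which can be approximated by [16].

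**Remark 3.** If some sites are observed exactly and the others not at all, we obtain inference of the hidden units, and evaluation of the likelihood, for Boltzmann machines of any depth that satisfy (1) and (3). If $Y=tX+\sqrt t\,G$ with $G$ standard Gaussian, then $\nabla\log p(y)=m(y)-y/t$. Proposition 10 then computes the score of the associated diffusion model (see [17]), with a running time that does not depend on $t$.

## 8 CONCLUSION

For ferromagnetic Ising priors of bounded weighted degree in a positive field, the worst-case hardness of posterior inference disappears when the data follow the model. A Gibbs sampler with a simple schedule of fields samples the posterior in polynomial time, for all graphs, temperatures, and channels in this class. The reason is that small replica clusters pass from the prior to the posterior.

We have not tried to optimize the exponent $a$, and our bound on it diverges as $\lambda\to\infty$ or $h\to0$. Whether the same conclusion holds in zero field at all temperatures remains open.
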